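# The k-Traveling Repairmen Problem with Extra Repairmen

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the k-traveling repairmen problem, $k$ repairmen leave a common depot and must visit $n$ customers in a symmetric metric so as to minimize the total waiting time. The best published approximation factor is 7.183. We ask how many repairmen a polynomial-time algorithm needs in order to do as well as $k$ optimally routed ones. We show that $O(k(\log\log n)^2)$ repairmen are enough, with no loss at all in total waiting time, and that $O(k(\log\log\frac1\epsilon)^2)$ are enough to come within a factor of $1+\epsilon$. When $k$ is part of the input, both bounds are tight up to the value of the exponent. This holds for the first unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$, and for the second unless $\mathrm P=\mathrm{NP}$.

Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

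General Terms: Algorithms, Theory

Additional Key Words and Phrases: Minimum latency, resource augmentation, vehicle routing

## 1. *Introduction*

A company has $k$ repairmen at a depot, and wants to route them so that its $n$ customers wait as little as possible on average. Finding the best routes is NP-hard. An approximation algorithm passes the price of this hardness on to the customers, who may have to wait several times longer than necessary. The company might prefer to pay the price itself, by hiring more people. How many repairmen does it need before efficiently computed routes are as good as the best routes for $k$?

The question is suggested by the first approximation algorithm for the problem, due to Fakcharoenphol et al. [2007]. They greedily collect $k\ln n$ trees in order to cover as much as the best $k$ trees would, and in a closing remark they consider collecting other multiples of $k$. In both cases the trees are shared among the original $k$ repairmen, so more trees mean more waiting. Here each extra route gets a repairman of its own.

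Running a known algorithm with a larger crew does not answer the question. No crew can reach a customer in less than his distance from the depot, and the optimum for $k$ repairmen may already be arbitrarily close to this bound. A constant factor lost in routing cannot then be bought back. Nevertheless, we show that a doubly logarithmic enlargement of the crew is sufficient, and, under standard complexity assumptions, necessary.

## 2. *Related Work*

We know of no earlier work on this question. Comparing an algorithm with an optimum that has fewer resources is common in scheduling [Kalyanasundaram and Pruhs 2000; Phillips et al. 2002]. Bonifaci and Stougie [2009] did so for online repairmen, where the obstacle is ignorance of future requests.

2.1. A FIXED NUMBER OF REPAIRMEN. Blum et al. [1994] gave the first constant factor for one repairman, and showed that general metrics admit no approximation scheme unless $\mathrm P=\mathrm{NP}$. Chaudhuri et al. [2003] brought the factor down to about 3.59. Their technique and the algorithm of Fakcharoenphol et al. together give 8.497 for $k$ repairmen, which Post and Swamy [2015] improved to 7.183. Approximation schemes exist for special metrics such as trees and the Euclidean plane [Sitters 2014].

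2.2. REGRET AND VEHICLE ROUTING. The closest results concern covering customers with few vehicles under hard time limits. Nagarajan and Ravi [2012] showed that a bound on tour length can be met within $1+\epsilon$ using $O(\log\frac1\epsilon)$ times the optimal number of vehicles. Friggstad and Swamy [2014] gave a constant-factor approximation for the number of vehicles needed to bound every customer's *regret*, which is his waiting time minus his distance from the depot. (This is the excess of Blum et al. [2007].) They deduced a factor of $O(\log\frac1\epsilon)$ when each customer must be reached within $1+\epsilon$ times his distance. These logarithms come from giving different scales different vehicles. We must also handle logarithmically many scales, but we pay only the square of the logarithm of their number.

We borrow several tools. The regret metric, and the idea of resetting regret by cutting a tour, are from Friggstad and Swamy [2014]. The linear program in Section 5 is modeled on the time-indexed programs of Post and Swamy [2015] and Friggstad and Swamy [2020]. The latter article also rounds by way of the asymmetric traveling salesman problem, to get a quasi-polynomial-time constant-factor approximation for the total regret of one vehicle. The subroutine in Section 6 adapts the approach of Bansal et al. [2004] to deadlines, and the greedy analysis around it is the set cover argument used by Fakcharoenphol et al. Our lower bound starts from a set system in the style of Lund and Yannakakis [1994], and its nested time scales are in the spirit of Chuzhoy and Naor [2006].

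## 3. *Definitions and Summary of Results*

The input consists of a depot $s$, a set $V$ of $n$ customers, a number $k\le n$, and symmetric nonnegative integer distances $d$ that obey the triangle inequality. Several customers may share a location. A *tour* is a walk that starts at $s$. Given tours that together visit all of $V$, the *latency* of a customer is the earliest time at which one of them reaches him. The *cost* of the tours is the sum of the latencies, and $M_k^*$ is the least cost achievable with $k$ tours. We write $\log$ for the binary logarithm, and iterated logarithms are taken to be at least 1.

Our main result is the following.

THEOREM 3.1. *There is a deterministic polynomial-time algorithm that outputs $O(k(\log\log n)^2)$ tours of cost at most $M_k^*$.*

If a small error is allowed, the dependence on $n$ disappears.

THEOREM 3.2. *For $0<\epsilon<1$, there is a deterministic algorithm, running in time polynomial in the input size and $1/\epsilon$, that outputs $O(k(\log\log\frac1\epsilon)^2)$ tours of cost at most $(1+\epsilon)M_k^*$.*

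In both theorems, only the exponent can be improved.

THEOREM 3.3. *There is a constant $\gamma>0$ for which the following hold, with $k$ part of the input.*

(a) *For every sufficiently small fixed $\epsilon>0$, no polynomial-time algorithm always outputs at most $k(\log\log\frac1\epsilon)^\gamma$ tours of cost at most $(1+\epsilon)M_k^*$, unless $\mathrm P=\mathrm{NP}$. In particular, it is NP-hard to match $M_k^*$ with any constant multiple of $k$ tours.*

(b) *No polynomial-time algorithm always outputs at most $k(\log\log n)^\gamma$ tours of cost at most $M_k^*$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$.*

All of the proofs work with regret. Define

$$\rho(u,v)=d(s,u)+d(u,v)-d(s,v).$$

This function is nonnegative, obeys the directed triangle inequality, and has $\rho(s,v)=0$. The regret of a customer on a tour is the $\rho$-length of the tour up to him, so regret never decreases along a tour. Total regret and cost differ by the fixed amount $\sum_v d(s,v)$. Let $R_k^*=M_k^*-\sum_v d(s,v)$.

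Suppose that the regrets that matter span $m$ binary orders of magnitude. The algorithms rest on four observations:

(1) Doubling the crew removes about a $1/m$ fraction of the total regret (Lemma 7.1). It is therefore enough to approximate total regret within $1+O(1/m)$, and for this we need to tell apart only $O(m^2)$ values of regret.

(2) An initial segment of these values splits into $O(\log m)$ dyadic intervals of different lengths. If we treat one length at a time, each customer's deadline concerns a single interval, and standard routing algorithms apply. This gives a rough solution, within $O(m^2)$ of optimal, with $O(k\log^2m)$ tours (Lemma 5.1).

(3) The same splitting approximates, within $O(\log m)$, the best tour to add to a given solution (Lemma 6.1). Hence $O(k\log m)$ greedy steps halve our distance from the optimum. From the rough solution, $O(\log m)$ halvings suffice (Lemma 6.2).

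(4) We can take $m=O(\log n)$ in Theorem 3.1 and $m=O(\log\frac1\epsilon)$ in Theorem 3.2 (Section 7).

Theorem 3.3 is proved in Section 8.

## 4. *Technical Issues*

We let tours overlap and repeat customers. Keeping only the earliest visit to each customer makes the tours disjoint and increases no latency. Customers located at the depot can be served for free, so we assume $d(s,v)\ge1$ for all $v\in V$. We write $x^+$ for $\max(x,0)$.

4.1. TWO SUBROUTINES. In *point-to-point orienteering* we are given two distinct vertices, a length budget, and nonnegative vertex rewards. We seek a path between the two vertices, within the budget, that collects the most reward. Bansal et al. [2004] give a polynomial-time 3-approximation, and the usual scaling of rewards makes it a 4-approximation for arbitrary rational rewards. For fixed endpoints, length and $\rho$-length differ by a constant, so the budget may be placed on $\rho$-length.

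The second subroutine is a standard consequence of two known theorems. The first is that, for some constant $\alpha$, one can find in polynomial time a closed walk through all nodes of a digraph whose cost is at most $\alpha$ times that of any circulation sending at least one unit into every nonempty proper set of nodes [Svensson et al. 2020]. The second is the splitting-off theorem: in an Eulerian directed multigraph, the arcs at any node $w$ can be paired, and each pair $(u,w),(w,v)$ replaced by $(u,v)$, without changing the maximum number of arc-disjoint paths between any two other nodes [Frank 1989; Jackson 1988].

LEMMA 4.1. *Consider a strongly connected digraph with nonnegative arc costs, a node $s$, and a set of terminals. Suppose a rational circulation of cost $C$ sends at least one unit into every set that contains a terminal but not $s$. Then a closed walk through $s$ and all terminals, of cost at most $\alpha C$, can be found in polynomial time.*

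PROOF. Run the algorithm of Svensson et al. on $s$ and the terminals, with shortest-path costs. To bound the result, scale the circulation to an Eulerian multigraph, split off all other nodes, and scale back. This gives a circulation of cost at most $C$ on $s$ and the terminals. By Menger's theorem it sends a unit into every nonempty set that avoids $s$. By flow conservation it also sends a unit into the complement of such a set. □

4.2. LEVELS AND BLOCKS. Our algorithms take as parameters a rational $\theta>0$ and an integer $m\ge2$. Let

$$\eta=\frac1{6m},\qquad \theta_j=\theta(1+\eta)^j,$$

and let $N$ be the least power of two with $\theta_{N-1}\ge2^m\theta$. Put $L=1+\log N$. Then $N=O(m^2)$, $L=O(\log m)$, and $\theta_{N-1}=O(4^m\theta)$.

The numbers $0,\dots,N-1$ are called *levels*. A *block of height $h$* is a set of $2^h$ consecutive levels that starts at a multiple of $2^h$. The blocks form a binary tree with $L$ different heights, and every initial segment of the levels is a disjoint union of at most $L$ blocks. For a block $J$, let $\theta_J=\theta_{\max J}$.

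In Sections 5 and 6 we compare ourselves with $k$ disjoint *reference tours*, unknown to the algorithm, which cover $V$ and give each customer $v$ a regret $r_v\le2^m\theta$. Let $R=\sum_v r_v$, and let $j(v)$ be the least level $j$ with $r_v\le\theta_j$. Then $j(v)$ never decreases along a reference tour. Our benchmark is

$$B=\sum_v(\theta_{j(v)}+\theta)\le(1+\eta)R+2n\theta.\tag{1}$$

## 5. *The Rough Solution*

For each height $h$ we define a digraph $G_h$. Its nodes are $s$ and all pairs $(v,J)$, where $v\in V$ and $J$ is a block of height $h$. There is an arc of cost 0 from $s$ to every other node, and an arc of cost 1 back. Whenever $I$ equals or precedes $J$ and $(u,I)\ne(v,J)$, there is an arc from $(u,I)$ to $(v,J)$ of cost

$$\frac{\rho(u,v)}{N\theta_J}.$$

The blocks of $G_0$ are single levels. Consider the following linear program, in which $x$ is a nonnegative circulation on $G_0$, $x(\mathrm{in}(S))$ is the flow entering $S$, and $z\ge0$:

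$$\begin{aligned}
\text{minimize }\ &\textstyle\sum_{v,j}\theta_jz_{v,j}\\
\text{subject to }\ &\mathrm{cost}(x)\le2k,\\
&\textstyle\sum_jz_{v,j}=1&&\text{for all }v,\\
&x(\mathrm{in}(S))\ge\textstyle\sum_{j:(v,j)\in S}z_{v,j}&&\text{for all }v\text{ and all node sets }S\not\ni s.
\end{aligned}$$

The last constraints can be separated by one minimum cut computation per customer, so the program can be solved in polynomial time.

**Algorithm. 1**

> Solve the linear program, and stop if it is infeasible.
>
> For each customer $v$, let $\mu(v)$ be the least level with $\sum_{j\le\mu(v)}z_{v,j}\ge\frac12$. Choose a block $J(v)\subseteq\{0,\dots,\mu(v)\}$ with $\sum_{j\in J(v)}z_{v,j}\ge\frac1{2L}$.
>
> For each height $h$ do:
> 1. Apply Lemma 4.1 to $G_h$. The terminals are the nodes $(v,J(v))$ for which $J(v)$ has height $h$.
> 2. Delete the arcs at $s$ from the closed walk. Follow each remaining part, adding up arc costs. Whenever an arc would take the sum above 1, delete it and reset the sum to 0.
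> 3. Give each resulting piece to a new repairman, who goes straight from $s$ to its first customer and then follows it.

The block $J(v)$ exists because $\{0,\dots,\mu(v)\}$ is a union of at most $L$ blocks.

LEMMA 5.1. *If the linear program is feasible, Algorithm 1 covers $V$ with at most $4\alpha L^2k$ tours. If reference tours exist, the program is feasible and the output has total regret at most $2NB$.*

PROOF. Fix $h$, and map each node $(v,j)$ of $G_0$ to the node $(v,J)$ of $G_h$ with $j\in J$. Every arc becomes a loop or an arc of no greater cost. The image of $2Lx$ is thus a circulation of cost at most $4Lk$. By the choice of $J(v)$, it sends a unit into every set that contains a terminal but not $s$. So the closed walk costs at most $4\alpha Lk$.

Each piece ends either at a return to $s$, which costs 1, or at a deleted arc which together with the piece costs more than 1. These charges are disjoint, so there are at most $4\alpha Lk$ pieces. Summing over the heights gives the first claim.

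Now take a reference tour $s,v_1,v_2,\dots$, and form the cycle through $s,(v_1,j(v_1)),(v_2,j(v_2)),\dots$ in $G_0$. Its arcs into nodes of level $j$ have total $\rho$-length at most $\theta_j$, and hence total cost at most $1/N$. The cycle therefore costs at most 2. These cycles, with $z_{v,j(v)}=1$, form a feasible solution of value at most $B$.

Finally, consider a piece that contains the terminal $(v,J(v))$. Blocks never decrease along the piece, so each arc before this terminal has $\rho$-length at most $N\theta_{J(v)}$ times its cost. The piece costs at most 1, so $v$ has regret at most

$$N\theta_{J(v)}\le N\theta_{\mu(v)}\le2N\sum_j\theta_jz_{v,j}.$$

The last step holds because $\sum_{j\ge\mu(v)}z_{v,j}\ge\frac12$. Summing over $v$ completes the proof. □

## 6. *Improving the Approximation Factor*

Suppose that customer $v$ currently has regret $f_v$. If we add a tour $P$ that reaches $v$ with regret $r_P(v)$, the total regret drops by

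$$\mathrm{gain}(P)=\sum_{v\in P}(f_v-r_P(v))^+.$$

We would like to assemble a tour of large gain from orienteering paths, one for each range of regrets. The danger is that several paths claim a reward for the same customer. We avoid it by dividing his reward among the blocks.

For a block $J$, let $\varphi_v(J)=(f_v-\theta_J-\theta)^+$. Define

$$w(v,J)=\varphi_v(J)-\varphi_v(\text{parent of }J)\ge0,$$

where the second term is omitted at the root. By telescoping,

$$\sum_{J\ni j}w(v,J)=(f_v-\theta_j-\theta)^+\quad\text{for every level }j.\tag{2}$$

Next, let $J_1,\dots,J_q$ be the blocks of one height, in order. For $i<q$, the parent of $J_i$ ends no later than $J_{i+1}$ does, so $w(v,J_i)\le\varphi_v(J_i)-\varphi_v(J_{i+1})$. Also $w(v,J_q)\le\varphi_v(J_q)$. Therefore

$$\sum_{l\ge i}w(v,J_l)\le\varphi_v(J_i)\quad\text{for every }i.\tag{3}$$

**Algorithm. Subroutine BestTour($f$)**

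> For each height, with blocks $J_1,\dots,J_q$, do:
> 1. Create a start state $(0,s,0)$. Create a state $(i,a,b)$ for every $1\le i\le q$, every $a\in V\cup\{s\}$, and every multiple $b$ of $\theta/N$ in $[0,\theta_{J_i}+\theta]$.
> 2. Allow a transition from $(i-1,a,b)$ to $(i,a',b')$ if $\rho(a,a')\le b'-b$. Label it with the path from $a$ to $a'$ found by orienteering, with $\rho$-budget $b'-b$ and rewards $w(\cdot,J_i)$. If $a=a'$, use the one-vertex path. The value of the transition is the reward of its path.
> 3. By dynamic programming, find the most valuable sequence of $q$ transitions from the start state.
>
> Concatenate the paths of the best sequence found at any height, and return this tour.

The running time is polynomial in the input size and $2^m$.

LEMMA 6.1. *For every reference tour $P^*$, BestTour returns a tour $P$ with*

$$\mathrm{gain}(P)\ge\frac1{4L}\sum_{v\in P^*}(f_v-\theta_{j(v)}-\theta)^+.$$

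PROOF. We first check that the gain of $P$ is at least the value of its sequence. If $v$ first appears on the $i$th path, then $r_P(v)\le\theta_{J_i}+\theta$. By (3), all the rewards collected from $v$ add up to at most $\varphi_v(J_i)\le(f_v-r_P(v))^+$.

It remains to exhibit a valuable sequence. Fix a height. Let $a_i$ be the last customer of $P^*$ whose level is at most $\max J_i$, or $s$ if there is none, and let $a_0=s$ and $b_0=0$. Let $b_i-b_{i-1}$ be the $\rho$-length of $P^*$ from $a_{i-1}$ to $a_i$, rounded up to a multiple of $\theta/N$. There are at most $N$ roundings, so $b_i\le\theta_{J_i}+\theta$. The states $(i,a_i,b_i)$ thus form a legal sequence.

The part of $P^*$ from $a_{i-1}$ to $a_i$ is a candidate for the $i$th path, and it contains every $v\in P^*$ with $j(v)\in J_i$. So the sequence has value at least

$$\frac14\sum_i\ \sum_{v\in P^*:\,j(v)\in J_i}w(v,J_i).$$

By (2), these bounds sum over the $L$ heights to $\frac14\sum_{v\in P^*}(f_v-\theta_{j(v)}-\theta)^+$. The best height attains at least the average. □

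**Algorithm. 2**

> Run Algorithm 1.
>
> Repeat $\lceil4Lk\ln(2N/\eta)\rceil$ times: let $f_v$ be the current regret of each customer $v$, and give BestTour($f$) to a new repairman.

LEMMA 6.2. *Algorithm 2 never outputs more than $O(k\log^2m)$ tours. If reference tours exist, its output has total regret at most $(1+3\eta)R+4n\theta$.*

PROOF. The number of tours follows from Lemma 5.1, since $L$ and $\ln(2N/\eta)$ are both $O(\log m)$.

Let $F=\sum_vf_v$ be the total regret before some step. The reference tours cover $V$, and $\sum_v(f_v-\theta_{j(v)}-\theta)^+\ge F-B$. Applying Lemma 6.1 to the best of the $k$ reference tours, we see that the step gains at least $(F-B)/(4Lk)$. Initially $F-B\le2NB$, so at the end

$$F-B\le2NB\left(1-\frac1{4Lk}\right)^{4Lk\ln(2N/\eta)}\le\eta B.$$

By (1), $F\le(1+\eta)^2R+2(1+\eta)n\theta\le(1+3\eta)R+4n\theta$. □

## 7. *Matching the Optimum*

One more doubling of the crew pays for the factor $1+3\eta$.

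LEMMA 7.1. *Suppose $k$ disjoint tours cover $V$ with total regret $R$ and no regret above $2^m\theta$. Then some $2k$ tours cover $V$ with total regret at most $(1-\frac1m)R+n\theta$ and no regret above $2^m\theta$.*

PROOF. Let $W(x)$ be the number of customers with regret at least $x$. Then

$$R=\int_0^{2^m\theta}W(x)\,dx\le n\theta+m\cdot\max_{\theta\le x\le2^m\theta}xW(x).$$

Take the maximizing $x$. Cut each tour just before its first customer of regret at least $x$, and send a new repairman straight from $s$ to serve the remainder. No regret increases, and $W(x)$ customers each save at least $x$. The saving is at least $(R-n\theta)/m$. □

LEMMA 7.2. *Under the hypothesis of Lemma 7.1, Algorithm 2, run with $2k$ in place of $k$, outputs $O(k\log^2m)$ tours of total regret at most*

$$\left(1-\frac1{2m}\right)R+6n\theta.$$

PROOF. Use the tours of Lemma 7.1 as reference tours in Lemma 6.2. We have $1+3\eta=1+\frac1{2m}\le2$ and $(1+\frac1{2m})(1-\frac1m)\le1-\frac1{2m}$. □

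7.1. THE SITUATION WITH NO ERROR.

PROOF OF THEOREM 3.1. Let $m$ be the least positive integer with $2^m\ge24nm$, so that $m=O(\log n)$. For each power of two $\Theta$ from 1 to $2n^2\max d$, run the algorithm of Lemma 7.2 with $\theta=\Theta/2^m$. Return the cheapest solution found. This takes polynomial time and uses $O(k(\log\log n)^2)$ tours.

If $R_k^*\ge1$, some run has $R_k^*\le\Theta<2R_k^*$. No regret in the optimal solution exceeds $\Theta$, and $6n\theta\le12nR_k^*/2^m\le R_k^*/(2m)$. By Lemma 7.2, this run has total regret at most $R_k^*$.

If $R_k^*=0$, the run with $\Theta=1$ has total regret at most $6n/2^m<1$. Regrets are integers, so its total regret is 0. □

7.2. THE SITUATION WITH ERROR $\epsilon$. Now we can let repairmen return to the depot between widely separated time scales.

PROOF OF THEOREM 3.2. Compute $k$ tours of cost at most $\beta M_k^*$, for a constant $\beta\geq 1$, by the deterministic algorithm of Fakcharoenphol et al. [2007, Lemma 6.3]. Call them the *initial tours*, and let $a_v\ge1$ be the latency they give to $v$. Let $\delta$ be the largest power of $\frac12$ that is at most $\epsilon/(9\beta)$, and set $2^m=\delta^{-2}$. For $i\ge0$, let

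$$V_i=\{v:\delta^{-i}\le a_v<\delta^{-i-1}\}.$$

Let $t_v^*$ be the latency of $v$ in an optimal solution. Restrict the optimal tours and the initial tours to $V_i$, and make them disjoint. This yields $2k$ tours in which each $v\in V_i$ has latency at most $\min(t_v^*,a_v)<\delta^{-i-1}$. So Lemma 7.2 applies to each nonempty $V_i$, with $2k$ tours and $\theta=\delta^{1-i}$. It produces $K=O(k\log^2m)$ tours whose latencies $t_v$ satisfy

$$\sum_{v\in V_i}t_v\le\sum_{v\in V_i}t_v^*+6|V_i|\delta^{1-i}\le\sum_{v\in V_i}(t_v^*+6\delta a_v).$$

Truncate these tours at time $\delta^{-i-1}$.

We use three crews. The first has $k$ members and runs the initial tours. It reaches every customer lost in the truncation at time $a_v<t_v$. The other two have $K$ members each, and serve the even and the odd values of $i$, respectively. Each member runs one truncated tour for each of his values of $i$, in increasing order, returning to $s$ in between. He starts on $V_i$ no later than

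$$2\delta^{1-i}+2\delta^{3-i}+\cdots\le3\delta^{1-i},$$

which is at most $3\delta a_v$ for $v\in V_i$. Thus every customer is reached by time $t_v+3\delta a_v$. The cost is at most $M_k^*+9\delta\beta M_k^*\le(1+\epsilon)M_k^*$, and the number of tours is $k+2K=O(k(\log\log\frac1\epsilon)^2)$. □

## 8. *The Lower Bound*

We reduce from set cover, with sets represented by routes. The difficulty is that two routes meet at a shared element, where a repairman can change from one to the other. We therefore color the sets so that intersecting sets have different colors, and give each color its own scale of time and its own scale of regret. Changing to a lower color will cost too much regret, and changing to a higher one will skip too much time.

8.1. A COLORED SET SYSTEM. We use the PCP theorem with parallel repetition in the following standard form [Arora et al. 1998; Raz 1998; Feige 1998]. Given an integer $C\ge2$ and a 3CNF formula of size $\nu$, one can construct in time $\nu^{O(\log C)}$ a $\Delta$-regular bipartite graph $(V_1,V_2,E)$, alphabets $\Sigma_1,\Sigma_2$, and maps $\pi_f:\Sigma_1\to\Sigma_2$ for $f\in E$, where $\Delta,|\Sigma_1|,|\Sigma_2|\le C^{O(1)}$. A labeling of the vertices satisfies $f$ if $\pi_f$ takes the label of its end in $V_1$ to that of its end in $V_2$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $1/(100C^2)$ fraction. (The usual construction is biregular. Replacing each vertex by as many copies as its degree makes it regular.)

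LEMMA 8.1. *In time $\nu^{O(\log C)}2^{C^{O(1)}}$ one can construct a family of sets covering a universe $U$, and integers $g\le C^{O(1)}$, $p\le2^{C^{O(1)}}$ and $q$, with $|U|\le pgq$, such that:*

(i) *each set has a color in $\{0,\dots,g-1\}$, and sets of the same color are disjoint;*

(ii) *each element $e$ has a position $\mathrm{pos}(e)\in\{1,\dots,p\}$, and the elements of any one set have different positions;*

(iii) *if the formula is satisfiable, $U$ can be covered with $q$ sets of each color;*

(iv) *if it is not, every cover has more than $Cgq$ sets.*

PROOF. Start with the universe $E\times\{0,1\}^{\Sigma_2}$. For $u\in V_1$ and $a\in\Sigma_1$, take the set of all $(f,x)$ with $u\in f$ and $x_{\pi_f(a)}=1$. For $u\in V_2$ and $b\in\Sigma_2$, take the set of all $(f,x)$ with $u\in f$ and $x_b=0$. Every element lies in some set.

Color each set by its side and its label, so that $g=|\Sigma_1|+|\Sigma_2|$. Split $E$ into $\Delta$ matchings. The position of $(f,x)$ records $x$ and the matching containing $f$, so that $p=\Delta2^{|\Sigma_2|}$. Let $q=|V_1|+|V_2|$. Then (i) and (ii) hold, there are at most $pq$ elements, and a labeling that satisfies every edge gives a cover with $q$ sets.

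Conversely, a cover with at most $Cq$ sets gives each vertex a list of labels. Every edge $f$ is satisfied by some pair of labels from its two lists. Otherwise $(f,x)$ would be uncovered, where $x$ is the indicator vector of the list at its end in $V_2$. Fewer than $|V_1|/4$ vertices have lists longer than $8C$, and they touch less than a quarter of the edges. Random labels from the lists therefore satisfy an expected fraction of at least $\frac34\cdot\frac1{64C^2}>\frac1{100C^2}$ of the edges. So the formula is satisfiable.

Finally, take $g$ disjoint copies of this system, and shift the colors of the $i$th copy by $i$ modulo $g$. □

8.2. LANES. Fix an integer $T\geq 2$, and call $0,\dots,T^g-1$ *dates*. An *$h$-window* is a run of $T^h$ dates that starts at a multiple of $T^h$. A *slot* is a pair of a position and a date, so an $h$-window has $pT^h$ slots.

A *lane system* does the following for each $0\le h<g$. It partitions the slots of every $(h+1)$-window into $pT^h$ classes, called *$h$-lanes*, each having exactly one slot in each of the $T$ constituent $h$-windows. We need lanes of different orders to behave as if they were independent.

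LEMMA 8.2. *If $T\ge g^3p^3$, there is a lane system with the following property. Let $X$ be any set of lanes, and let $y_h(z)$ be the fraction of the $h$-lanes in the $(h+1)$-window of date $z$ that belong to $X$. Then, for every position $i$, the number of dates $z$ for which $(i,z)$ is on no lane of $X$ is at least*

$$\sum_z\prod_{h=0}^{g-1}(1-y_h(z))-\frac{T^g}p.$$

PROOF. Name the lanes in advance. There are $M=gpT^{g-1}$ of them. For each $h<g$ and each $h$-window, independently choose a uniformly random bijection from its slots to the $h$-lanes of the enclosing $(h+1)$-window.

Fix $X$ and $i$. Let $\xi_h(z)$ be 1 if the $h$-lane through $(i,z)$ is not in $X$, and 0 otherwise. Put

$$F_h=\sum_z\ \prod_{l<h}\xi_l(z)\prod_{l\ge h}(1-y_l(z)).$$

We want $F_g\ge F_0-T^g/p$. Condition on the lanes of order less than $h$. Then

$$F_{h+1}-F_h=\sum_za(z)\bigl(\xi_h(z)-(1-y_h(z))\bigr),$$

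where the coefficients $a(z)\in[0,1]$ are fixed and take at most one nonzero value in each $h$-window. Each $h$-window thus contributes a multiple of the centered sum of a sample drawn without replacement, and different windows are independent. The moment generating function of such a sum is at most that for sampling with replacement [Hoeffding 1963, Theorem 4]. So Hoeffding's bound applies, and

$$\Pr\left[F_{h+1}-F_h<-\frac{T^g}{gp}\right]\le\exp\left(-\frac{2T^g}{g^2p^2}\right)\le e^{-2M}.$$

There are $gp\,2^M\le M2^M<e^{2M}$ choices of $h$, $i$ and $X$. Hence some outcome avoids all of these events. □

8.3. THE INSTANCE. Let $c\ge2$ be an integer. Apply Lemma 8.1 with $C=2c+3$, and Lemma 8.2 with $T=6cg^3p^3$. Let $A_h=1+T+\dots+T^h$ and $A_{-1}=0$, and put

$$A=A_{g-1},\qquad H=AT^g,\qquad Q=2pH^2,\qquad\Lambda=Q^{2A+1},\qquad k=2Apq.$$

The instance has $A$ *stages*, numbered $j=2A,2A-1,\dots,A+1$ in order of increasing distance from the depot. For every stage $j$, element $e$ and date $z$, there is a *site* $(j,e,z)$ holding $Q^{2A-j}$ customers. Its *depth* is $(2A-j)T^g+z+1$, a number between 1 and $H$.

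For a set $S$ of color $h$ and an $h$-lane $\lambda$, the *$h$-track* $(j,S,\lambda)$ consists of the sites $(j,e,z)$ with $e\in S$ and $(\mathrm{pos}(e),z)\in\lambda$. By (i), a site lies on at most one $h$-track. By (ii), an $h$-track has at most one site in each $h$-window.

We draw *links* from shallower sites to strictly deeper ones, as follows.

- Any two sites in different stages are joined by a link of *toll* 0 and *grade* 0.
- Two sites of stage $j$ are joined by an *$h$-link* if they lie on a common $h$-track, or if their dates lie in different $(h+1)$-windows. This link has grade $j-A_h+1$ and toll $Q^{j-A_h+1}$.

Each link becomes an undirected edge, whose length is its toll plus $\Lambda$ times the difference in depth. The depot is joined to each site by an edge whose length is $\Lambda$ times the site's depth. Let $d$ be the shortest-path metric of this multigraph.

The edges at $s$ are shortest paths. So leaving $s$ adds nothing to a repairman's regret, following a link forward adds its toll, and every other move adds at least $2\Lambda$. Let $R_0=gq\Lambda/2$.

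LEMMA 8.3. *If the formula is satisfiable, then $R_k^*\le R_0$.*

PROOF. Take the cover from (iii). Give $pq$ repairmen each of the ranks $1,\dots,2A$. In stage $j$, color $h$ is handled by the ranks $i$ with $A_{h-1}\le j-i<A_h$. This makes $pqT^h$ repairmen. In each $(h+1)$-window, the $q$ chosen sets of color $h$ define $pqT^h$ tracks, and we give one to each of these repairmen. Every site lies on an assigned track.

Each repairman visits his sites in order of depth. In a stage where he handles color $h$, he can do so along $h$-links, whose grade is at most his rank. He uses at most $H$ links in all, and he works in stage $j$ only if his rank is at most $j$. So every customer of stage $j$ has regret at most $HQ^j$. There are $H|U|$ sites, and hence the total regret is at most

$$H^2|U|Q^{2A}\le pgqH^2Q^{2A}=R_0.\qquad\square$$

LEMMA 8.4. *If the formula is not satisfiable, any $ck$ tours that cover the customers have total regret at least $2R_0$.*

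PROOF. Regard the tours as walks in the multigraph. Call a visit to a site of stage $j$ *timely* if its regret is less than $Q^{j+1}$. Since $Q^{j+1}\le\Lambda$, a walk that makes such a visit has so far only left $s$ and followed links forward, all of grade at most $j$.

We first find a stage with few useful walks. If a walk makes a timely visit in stage $j$, let $\sigma_j\le j$ be the highest grade it uses up to its last such visit, or 0 if it uses no link. The walk has *type $h$* in stage $j$ if $A_{h-1}\le j-\sigma_j<A_h$, and it is *idle* there if $j-\sigma_j\ge A$.

As the walk proceeds, $j$ decreases and $\sigma_j$ does not, so the numbers $j-\sigma_j$ are all different. A walk therefore has type $h$ in at most $T^h$ stages. Averaging over the $A$ stages, we find a stage $j$ in which the numbers $n_h$ of walks of type $h$ satisfy

$$\sum_h\frac{n_h}{T^h}\le\frac{gck}A=2cgpq.\tag{4}$$

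We work in this stage from now on.

Consider the timely visits of a walk of type $h$ within one $(h+1)$-window. They are consecutive on the walk. It cannot move between them by an $l$-link with $l<h$, since the grade of such a link exceeds $\sigma_j$. Nor can it use an $l$-link with $l>h$, since such a link joins different $l$-windows and hence different $(h+1)$-windows. So if there are at least two visits, they all lie on one $h$-track, which we *mark*.

An idle walk makes only one timely visit in the stage, because all links within the stage have grade above $\sigma_j$. Using (4) and $A\le2T^{g-1}$, the number of sites that receive a timely visit but lie on no marked track is at most

$$\sum_hn_hT^{g-h-1}+ck\le6cgpqT^{g-1}\le gqT^g.\tag{5}$$

Next we count the sites on no marked track. For a set $S$ of color $h$ and a date $z$, let $y_S(z)$ be the fraction of the $h$-lanes $\lambda$ in the $(h+1)$-window of $z$ for which $(j,S,\lambda)$ is marked. By (4),

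$$\sum_Sy_S(z)\le\sum_h\frac{n_h}{pT^h}\le2cgq.$$

Pick each $S$ independently with probability $y_S(z)$, and add one set for each element left uncovered. By (iv), the resulting cover always has more than $(2c+3)gq$ sets. Taking expectations,

$$\sum_{e\in U}\prod_{S\ni e}(1-y_S(z))\ge3gq\quad\text{for every }z.$$

For each element $e$, apply Lemma 8.2 with $i=\mathrm{pos}(e)$, letting $X$ consist of the lanes $\lambda$ for which some track $(j,S,\lambda)$ with $e\in S$ is marked. By (i), the product in that lemma equals $\prod_{S\ni e}(1-y_S(z))$. Summing over $e$, the number of sites on no marked track is at least

$$3gqT^g-|U|T^g/p\ge2gqT^g.$$

By (5), at least $gqT^g$ sites receive no timely visit. Each of them contributes at least $Q^{2A-j}Q^{j+1}=\Lambda$ to the total regret, which is thus at least $gq\Lambda=2R_0$. □

PROOF OF THEOREM 3.3. The instance has at most $H|U|Q^A$ customers, each within distance $\Lambda H$ of the depot. So $D=\sum_vd(s,v)$ is at most $Q^{A+1}R_0$. For $\epsilon\le Q^{-A-2}$, it follows that

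$$(1+\epsilon)(D+R_0)<D+2R_0.$$

By Lemmas 8.3 and 8.4, an algorithm that outputs at most $ck$ tours of cost at most $(1+\epsilon)M_k^*$ then decides satisfiability.

Since $g\le c^{O(1)}$, the numbers $p,T,A,H$ and $Q$ are all at most $2^{c^{O(1)}}$. The lane system depends only on $g$, $p$ and $T$, and can be found by exhaustive search. Hence there is a constant $a$ such that, for all $c\ge2$, we have $Q^{A+2}\le2^{2^{c^a}}$ and the reduction takes time $\nu^{O(\log c)}2^{2^{c^a}}$. Let $\gamma=1/(2a)$.

For part (a), take $c=\lfloor(\log\log\frac1\epsilon)^{1/a}\rfloor$. Then $\epsilon\le Q^{-A-2}$, the reduction runs in polynomial time, and $c\ge(\log\log\frac1\epsilon)^\gamma$ once $\epsilon$ is small.

For part (b), take $c=\lfloor(\log\log\nu)^{1/a}\rfloor$. The running time, and hence $n$, is at most $\nu^{O(\log\log\log\nu)}$. For large $\nu$ this gives $(\log\log n)^\gamma\le(2\log\log\nu)^\gamma\le c$. □

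We have not determined the correct exponent, which lies between $\gamma$ and 2. Also, the instances above have large $k$, so they say nothing about a single repairman. Theorem 3.1 matches one optimally routed repairman with $O((\log\log n)^2)$ efficiently routed ones, and we do not know whether a constant number would do.
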